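# How Much Can a Sheaf Share? The Optimal Risk of Sheaf-Regularized Multi-Task Learning with Random Linear Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheaf Laplacian regularization lets clients with different model sizes collaborate without a server. We determine how accurate it can be in a Gaussian model with squared loss, where the models of $N$ clients are independent random linear views of one parameter in $\mathbb R^r$. Model sizes range from $d$ to $D$, with $2\le D<r$, and each extreme size is held by a constant fraction of the clients. The dimensions and the noise level are fixed. The graph, restriction maps and regularization strength may be chosen with full knowledge of the views, but not of the labels. We prove that the optimal expected risk per client is

$$\Theta\big(N^{-2/\max\{2,\;r-d-D+1\}}\big).$$

Thus a sheaf attains the centralized rate $1/N$ exactly when $r\le d+D+1$. This range includes cases in which no two clients share any feature. The lower bound covers all graphs and edge dimensions. The matching construction has total edge dimension at most the total model size, which is necessary to leading order. For equal model sizes, we also show that graph and connection Laplacians have risk $\Omega(N^{-2/(d(r-d))})$.

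## 1 Introduction

Federated multi-task learning (FMTL) trains one model per client and couples the models through a penalty (Smith et al., 2017; Dinh et al., 2022). The usual penalty measures the distance between neighboring models, so it requires a common parameter space. Ben Issaid, Vepakomma and Bennis (2025) removed this requirement with Sheaf-FMTL. In their framework, two neighbors apply linear *restriction maps* to their models and are penalized for the difference between the results. They propose it as a unified treatment of feature heterogeneity and of higher-order relationships between tasks, and they analyze convergence to a stationary point.

A convergence guarantee does not say how accurate the resulting models are. It also does not say how much better graphs or better maps could achieve. There is a structural reason to expect a limit. Each term of a sheaf penalty involves only two clients, whereas a linear relation between heterogeneous models may involve many. This leads to the following question:

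**"If the graph and the restriction maps are chosen perfectly, how much of the benefit of pooling the data can a sheaf recover?"**

We answer it in a basic model of feature heterogeneity, where each client sees a random subspace of a common feature space. An exact pairwise relation then corresponds to an intersection of two subspaces. When there are no intersections, a sheaf can act as though the subspaces had been moved slightly so that they do intersect, and it pays for the displacement in bias. The problem is to find the least displacement that ties all the models together.

**Contributions.** The results below hold under Assumptions 1 and 2, with fixed dimensions, for sheaves chosen independently of the labels. Write $q=r-d-D+1$.

- **Lower bound.** For $q\ge1$ and fixed noise, with probability at least $1-e^{-N}$, every sheaf has risk $\Omega(N^{-1}+N^{-2/q})$.
- **Matching construction.** For $D\ge2$ and fixed noise, we construct a sheaf with expected risk $O(N^{-2/\max\{2,q\}})$. No logarithmic factor is lost, even at the critical value $q=2$. Its total communication per round is optimal to leading order among sheaves with vanishing risk.
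- **Separation from conventional FMTL.** For equal sizes and fixed noise, maps that are multiples of isometries have risk $\Omega(N^{-2/(d(r-d))})$. When $d=10$ and $r=21$, this is $N^{-1/55}$, against $N^{-1}$ for general maps.
- **A regime with almost no gain.** For equal sizes, $r\ge2d$ and noise variance $1/n$, improving on local training by a fixed percentage requires $N=\Omega(n^{q/4})$ clients.

## 2 Related Work

**Sheaf-based FL.** The closest work is Ben Issaid et al. (2025), whose objective we study. Ghalkha et al. (2025) extend it to multimodal learning. D'Acunto et al. (2026) instead align representations of shared pilot inputs through isometric maps. These works analyze optimization, and the last explicitly leaves generalization open. To our knowledge, the optimal statistical risk over all sheaves has not been determined before in a heterogeneous model of this kind.

**Laplacian smoothing and shared structure.** Sadhanala et al. (2016) and Green et al. (2021) study Laplacian smoothing on grids and neighborhood graphs. We use the same standard bias–variance decomposition, but our lower bound must cover every graph and every collection of matrix-valued maps. Niu et al. (2024) and Cai et al. (2026) give minimax bounds for learning an unknown shared subspace. In our problem the shared structure is known, and the obstacle is the form of the penalty. Nassif et al. (2020) impose subspace constraints through general combination matrices, which need not come from a sheaf.

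**Sheaves.** Hansen and Ghrist (2019) develop the spectral theory of sheaf Laplacians. They identify these operators as block analogues of the factor-width-two matrices of Boman et al. (2005). Our results measure the statistical cost of restricting a penalty to this class. Di Nino et al. (2026) learn connection Laplacians, whose maps are scaled orthogonal matrices.

**Incidence geometry.** Raz (2016) and Dvir et al. (2016) study the rigidity of configurations with exact incidences. We ask how far a random configuration is from one with enough incidences. Adding vertices with exactly enough constraints is the idea behind Henneberg constructions (Tay and Whiteley, 1985). Attaching each random point to a nearby earlier one was analyzed by Steele (1989). Here there is an additional difficulty: later subspaces must meet earlier ones *after these have moved*, and at a finer scale than the move.

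## 3 The Limits of Sheaf-based Federated Multi-Task Learning

### 3.1 Problem Setting

Client $i\in[N]$ has a view $A_i\in\mathbb R^{d_i\times r}$ and true model $\theta_i^\star=A_iz$, where $z\sim\mathcal N(0,I_r)$ is common to all clients. Its observation and loss are

$$y_i=\theta_i^\star+\sigma\xi_i,\qquad f_i(\theta_i)=\tfrac12\|\theta_i-y_i\|^2 .$$

The $\xi_i$ are standard Gaussian. They and $z$ are independent of each other and of the views. Let $A$ be the vertical stack of the $A_i$, and let $V_i\subset\mathbb R^r$ be the row space of $A_i$. Write $\mathrm{Gr}(k)$ for the set of $k$-dimensional subspaces of $\mathbb R^r$, and $\mu$ for its uniform probability measure.

Fix integers $1\le d\le D<r$ and constants $\kappa\in(0,1]$ and $\Gamma\ge1$.

**Assumption 1 (Model sizes).** Every $d_i$ lies in $[d,D]$. At least $\kappa N$ clients are *small* ($d_i=d$), and at least $\kappa N$ are *large* ($d_i=D$). When $d=D$, every client is both, and we take $\kappa=1$.

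**Assumption 2 (Random views).** The singular values of every $A_i$ lie in $[1,\Gamma]$. The subspaces $V_i$ are independent, with densities in $[1/\Gamma,\Gamma]$ relative to $\mu$.

This covers Gaussian linear regression with different feature spaces and comparable sample sizes. Suppose client $i$ has unit noise, design Gram matrix $nG_i$ with $I\preceq G_i\preceq\Gamma^2I$, and coefficient vector $F_iz$, where $F_i$ has random orthonormal rows. Multiplying its least-squares estimate by $G_i^{1/2}$ gives our model with $A_i=G_i^{1/2}F_i$ and $\sigma^2=1/n$. The restriction maps absorb this change of coordinates.

A sheaf $\mathcal F$ consists of a graph $([N],\mathcal E)$ and, for each edge, maps $P_{ij}\in\mathbb R^{d_{ij}\times d_i}$ and $P_{ji}\in\mathbb R^{d_{ij}\times d_j}$. The objective of Ben Issaid et al. (2025) is

$$\Psi(\theta,P)=\sum_i f_i(\theta_i)+\frac\lambda2\,\theta^TL_{\mathcal F}\theta,\qquad \theta^TL_{\mathcal F}\theta=\sum_{\{i,j\}\in\mathcal E}\|P_{ij}\theta_i-P_{ji}\theta_j\|^2. \tag{1}$$

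Elements of $\ker L_{\mathcal F}$ are called *global sections*. Put $L=\lambda L_{\mathcal F}$ and $S=(I+L)^{-1}$. For fixed maps, the minimizer of (1) is $Sy$. Given the views, its risk per client is

$$R(L)=\frac1N\,\mathbb E_{z,\xi}\|Sy-\theta^\star\|^2=\frac{\|A-SA\|_F^2+\sigma^2\|S\|_F^2}{N}. \tag{2}$$

We study $R^\star=\inf_LR(L)$, where the infimum ranges over all graphs, edge dimensions, maps and $\lambda\ge0$. A lower bound on $R^\star$ also applies to maps learned from any amount of independent data, such as earlier tasks with the same views.

Throughout,

$$q=r-d-D+1,\qquad p=\max\{q,2\}.$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $r,\kappa,\Gamma$ and may change between occurrences.

### 3.2 A Geometric Approach to the FMTL Problem

Let $\Pi_V$ be the orthogonal projector onto $V$. We use two measures of proximity:

$$\rho(V,W)=\|\Pi_V-\Pi_W\|,\qquad g(V,W)=\min_{v\in V,\ \|v\|=1}\operatorname{dist}(v,W).$$

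The metric $\rho$ compares subspaces of equal dimension. The *gap* $g$ is the sine of the smallest principal angle. It is symmetric, is 1-Lipschitz in each argument with respect to $\rho$, and vanishes exactly when $V\cap W\ne\{0\}$.

The first lemma shows that a small total displacement cannot create many near-intersections, however it is divided among the clients.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $q\ge1$ and $\beta\in(0,1)$. There is $a\in(0,\sqrt\beta]$, depending only on $r,\Gamma,\beta$, such that the following holds for $\delta=aN^{-1/q}$ with probability at least $1-e^{-N}$. For every family $W_i\in\mathrm{Gr}(d_i)$ with $\sum_i\rho(W_i,V_i)^2\le N\delta^2$, at most $\beta N$ small clients $i$ have $g(W_i,W_j)\le\delta$ for some $j\ne i$.*

*Proof.* See Appendix B. ∎

Say that a set $X\subset\mathbb R^r$ *anchors* $W\in\mathrm{Gr}(k)$ if $W$ has a basis $x_1,\dots,x_k\in X$ for which the matrix $[x_1,\dots,x_k]$ has singular values in $[1/2,2]$. For $q\ge2$, the second lemma shows that a displacement of the same order as in Lemma 1 suffices to tie the whole network together.

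**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $D\ge2$. As a function of the $V_i$, one can choose subspaces $W_i\in\mathrm{Gr}(d_i)$ and divide the clients into at most $C\log(2N)$ ordered layers so that:*

1. *the first layer has at most $C$ clients;*
2. *every $W_i$ outside the first layer is anchored by the union of the $W_j$ in earlier layers;*
3. $\mathbb E\sum_i\rho(W_i,V_i)^2\le CN^{1-2/p}$.

*Proof.* See Appendix C. ∎

### 3.3 Special Cases

**Connection with local training.** Taking $L=0$ gives the risk $\sigma^2\sum_id_i/N$.

**Connection with jointly learned maps.** For $\lambda>0$, every stationary point of (1) in $(\theta,P)$ also gives local training. To see this, let $h=P_{ij}\theta_i-P_{ji}\theta_j$. Stationarity in the maps gives $h\theta_i^T=0$ and $h\theta_j^T=0$. If $h\neq0$, both models vanish, which forces $h=0$. Hence every discrepancy is zero, and stationarity in $\theta$ gives $\theta=y$. Hansen and Ghrist (2021) describe the related removal of disagreement by evolving maps in opinion dynamics. This is why we let an oracle choose the maps.

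**Connection with hybrid FL (Zhang et al., 2024).** Add a server with model space $\mathbb R^r$, zero loss, and maps $P_{0i}=A_i$ and $P_{i0}=I$. As $\lambda\to\infty$, the clients' estimate becomes the projection of $y$ onto the column space of $A$. Its risk is at most $r\sigma^2/N$.

This order cannot be improved when $\sigma^2\le N$. The singular values $s_k$ of $A$ satisfy $s_1^2\ge N/r$, so comparison with the Gaussian posterior mean gives

$$R^\star\ge\frac1N\sum_k\frac{\sigma^2s_k^2}{\sigma^2+s_k^2}\ge\frac1{2r}\min\Big\{\frac{\sigma^2}N,1\Big\}. \tag{3}$$

**Connection with conventional FMTL (Dinh et al., 2022).** Call a sheaf *isometric* if every $P_{ij}^TP_{ij}$ is a multiple of the identity. This class contains all weighted graph Laplacians and all connection Laplacians.

### 3.4 Lower Bound & Matching Construction

**Theorem 1 (Lower bound).** *Let Assumptions 1 and 2 hold. Each of the following statements holds with probability at least $1-e^{-N}$ over the views.*

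*(a) If $q\ge1$, then for every $\sigma>0$,*

$$R^\star\ge c\min\{\sigma^2,\ \sigma N^{-2/q},\ N^{-2/q}\}.$$

*(b) Let $d=D$, $r\ge2d$ and $\varepsilon\in(0,1)$. If $\sigma\le c_\varepsilon N^{-2/q}$, then $R^\star\ge(1-\varepsilon)d\sigma^2$. Here $c_\varepsilon>0$ depends only on $r,\Gamma,\varepsilon$.*

*(c) If $d=D$, every isometric sheaf satisfies the bound in (a) with $q$ replaced by $d(r-d)$.*

*Proof.* See Appendix B. ∎

The proof has two steps. First, a small bias means that the smoothed views $SA$ are close to the true ones, so by Lemma 1 most small clients remain separated from all others. Second, a strong penalty at a separated client creates bias, while a weak penalty leaves its variance large.

**Theorem 2 (Construction).** *Let Assumptions 1 and 2 hold, and let $D\ge2$. There is a sheaf $\mathcal F$, depending only on the views, with $\sum_{\{i,j\}\in\mathcal E}d_{ij}\le\sum_id_i$ and*

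$$\mathbb E\,R(\lambda L_{\mathcal F})\le C\Big(\frac{\sigma^2}N+N^{-2/p}\Big)$$

*for every $\sigma>0$ and every $\lambda\ge(2N)^C$.*

*Proof.* See Appendix D. ∎

Combining (3), Theorem 1(a) and Theorem 2 gives the rate.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $D\ge2$, and fix $\sigma>0$. Up to constants depending on $r,\kappa,\Gamma,\sigma$,*

$$\mathbb ER^\star\asymp\begin{cases}N^{-1},& r\le d+D+1,\\[2pt] N^{-2/(r-d-D+1)},& r>d+D+1.\end{cases}$$

**Remark 1 (Communication).** One model update exchanges $2\sum d_{ij}$ scalars. Since $\operatorname{rank}L\le\sum d_{ij}$, equation (2) gives $R(L)\ge\sigma^2(\sum d_i-\sum d_{ij})/N$. At fixed noise, vanishing risk therefore requires $\sum d_{ij}\ge(1-o(1))\sum d_i$. Theorem 2 meets this bound.

**Remark 2 (Early stopping).** Run $t$ gradient steps on (1) with frozen maps, from $\theta^0=0$, with step size $\alpha\le1/\|I+L\|$. The output is $\phi(L)y$, where

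$$\phi(\ell)=\frac{1-(1-\alpha(1+\ell))^t}{1+\ell}.$$

If $\alpha t\ge1/2$, then $1/3\le(1+\ell)\phi(\ell)\le1$ on the spectrum of $L$, so the risk is at least $R(L)/9$. Otherwise $\phi\le\alpha t<1/2$, so the risk is at least $1/4$. Stopping at a time chosen independently of the labels thus does not avoid Theorem 1(a).

## 4 Examples

The table evaluates the results at fixed noise. In every row, local training has constant risk and a server attains $1/N$.

| $r$ | $d$ | $D$ | Best sheaf | Lower bound for isometric sheaves |
|---|---|---|---|---|
| 21 | 10 | 10 | $N^{-1}$ | $N^{-1/55}$ |
| 22 | 10 | 10 | $N^{-2/3}$ | $N^{-1/60}$ |
| 39 | 10 | 10 | $N^{-1/10}$ | $N^{-1/145}$ |
| 13 | 2 | 2 | $N^{-1/5}$ | $N^{-1/11}$ |
| 13 | 2 | 10 | $N^{-1}$ | not covered |

**Same model size.** In the first row, $V_i\cap V_j=\{0\}$ for all pairs almost surely. The identity $P_{ij}A_i=P_{ji}A_j$ then forces both maps to vanish. Hence no nonzero sheaf penalty vanishes on all true models, and yet a sheaf attains the centralized rate. One more ambient dimension makes this impossible.

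**Different model sizes.** In the last two rows, making a constant fraction of the clients large improves the rate from $N^{-1/5}$ to $N^{-1}$. The improvement includes the small clients, although they still share no feature with anyone.

## 5 Conclusion

For random linear views with fixed dimensions, fixed noise and $D\ge2$, we determined the best risk of sheaf regularization up to constants. Its exponent depends only on the ambient dimension and the sum of the smallest and largest model sizes. General restriction maps can be far more accurate than isometric ones, but pairwise penalties lose a power of $N$ once $r>d+D+1$.

The lower bound concerns the estimator defined by (1). It does not cover post-processing, auxiliary variables, or arbitrary label-dependent maps. The construction uses the views and chooses its own graph. The constants depend on the dimensions, so we draw no quantitative conclusion about experiments with neural networks. We leave open whether the term $\sigma N^{-2/q}$ in Theorem 1(a) is attained when $\sigma$ decreases with $N$.

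## Appendix A. Supporting Lemmas

We use two standard facts. First, for subspaces of equal dimension, $\rho(V,W)$ is the maximum of $\operatorname{dist}(v,W)$ over unit vectors $v\in V$. Second, the closed $\rho$-balls $\mathcal B(V,t)$ in $\mathrm{Gr}(k)$ satisfy

$$ct^{k(r-k)}\le\mu(\mathcal B(V,t))\le Ct^{k(r-k)},\qquad 0<t\le1 \tag{4}$$

(see Szarek, 1982). The upper bound also holds for $t>1$. Consequently, for $t\le1$, a $t$-separated set has at most $C(1+h/t)^{k(r-k)}$ points in any ball of radius $h$.

**Lemma 3.** *(a) Let $q\ge1$ and $\dim W\le D$. For all $\delta>0$,*

$$\mu\{V\in\mathrm{Gr}(d):g(V,W)\le\delta\}\le C\delta^q.$$

*(b) Let $\dim U\ge d$, let $u\in U$ be a unit vector, and let $\omega,\delta\in(0,1]$. Let $\mathcal T$ be the set of $V\in\mathrm{Gr}(D)$ for which some unit $v\in U$ satisfies $\|v-u\|\le\omega$ and $\operatorname{dist}(v,V)\le\delta$. Then $\mu(\mathcal T)\ge c_\omega\delta^p$, where $c_\omega>0$ depends only on $r$ and $\omega$.*

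*Proof.* (a) We may assume $\delta\le1$ and $\dim W=D$. Take a $\delta$-net of the unit sphere of a fixed $d$-dimensional subspace, with at most $C\delta^{-(d-1)}$ points, and apply a uniformly random orthogonal map. If the gap is at most $\delta$, some rotated net point is within $2\delta$ of $W$. Each point has probability at most $C\delta^{r-D}$ of this. A union bound proves (a).

(b) Choose a subspace $H$ of dimension $r-D+1$ and a subspace $U_0\subset U\cap H$ that contains $u$ and has dimension $\min\{d,r-D+1\}$. The codimension of $U_0$ in $H$ is $\max\{q,0\}\le p$. For uniform $V$, the intersection $V\cap H$ is almost surely a line. By invariance, it is spanned by a uniform unit vector of $H$. With probability at least $c_\omega\delta^{\max\{q,0\}}$, that vector is within $\delta$ of the cap $\{v\in U_0:\|v\|=1,\ \|v-u\|\le\omega\}$. In that case $V\in\mathcal T$. ∎

**Lemma 4.** *Let $e_1,\dots,e_k$ be an orthonormal basis of $V$, with $k\le D$. Suppose $\|x_j-e_j\|\le1/(2D)$ and $\operatorname{dist}(x_j,V)\le h$ for all $j$. Then the $x_j$ anchor their span $W\in\mathrm{Gr}(k)$, and $\rho(W,V)\le2Dh$.*

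*Proof.* Both $[x_1,\dots,x_k]$ and $[\Pi_Vx_1,\dots,\Pi_Vx_k]$ are within $1/2$ of $[e_1,\dots,e_k]$ in operator norm. Their singular values therefore lie in $[1/2,2]$. Any unit $v\in V$ can be written as $\sum_ja_j\Pi_Vx_j$ with $\|a\|\le2$. Then $\|v-\sum_ja_jx_j\|\le2Dh$. ∎

From now on, set

$$\tau=\frac1{400D},\qquad K=\frac2\tau .$$

Let $X$ be a finite union of subspaces. We say that $X$ *$(\omega,h)$-serves* $V$ if, for every unit $u\in V$, some $x\in X$ satisfies $\|x-u\|\le\omega$ and $\operatorname{dist}(x,V)\le h$. For $\delta\le\tau/4$,

$$X\text{ }(\tau,\delta)\text{-serves }V\ \text{ and }\ \rho(V,V')\le\delta\quad\Longrightarrow\quad X\text{ }(2\tau,3\delta)\text{-serves }V'. \tag{5}$$

Indeed, each unit vector of $V'$ is within $2\delta$ of a unit vector $u\in V$. The point $x$ that serves $u$ has norm at most 2, so $\operatorname{dist}(x,V')\le\delta+2\delta$.

The next lemma is the key step of the construction. Although $X$ is accurate only to order $\delta$, it anchors a subspace that passes within $\delta/8$ of a prescribed point. The reason is that errors at distant anchors have little effect near a fixed anchor. This is the only place where $D\ge2$ is needed.

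**Lemma 5.** *Let $D\ge2$, $\delta\le\tau/4$ and $V\in\mathrm{Gr}(D)$. Suppose that $X$ $(2\tau,3\delta)$-serves every member of $\mathcal B(V,K\delta)$. Then, for every unit vector $v$ with $\operatorname{dist}(v,V)\le\delta$, the set $X$ anchors some $W\in\mathrm{Gr}(D)$ with*

$$\rho(W,V)\le2K\delta,\qquad\operatorname{dist}(v,W)\le\delta/8 .$$

*Proof.* For a subspace $U$ and a unit vector $e$ with $\operatorname{dist}(e,U)<1$, put $U^e=\operatorname{span}(e)\oplus(U\cap e^\perp)$. This subspace has the same dimension as $U$, and $\rho(U^e,U)=\operatorname{dist}(e,U)$.

Let $U_1=V^v$. It contains $v$ and is within $\delta$ of $V$. Since $D\ge2$, there is a unit $u\in U_1$ with $\|u-v\|=6\tau$. Its distance from $\operatorname{span}(v)$ is at least $5\tau$. Because $X$ serves $U_1$, some $x_1\in X$ satisfies $\|x_1-u\|\le2\tau$ and $\operatorname{dist}(x_1,U_1)\le3\delta$. In particular, $\|x_1-v\|\le8\tau$.

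The vector $w=x_1-\langle x_1,v\rangle v$ has norm at least $3\tau$ and is within $3\delta$ of $U_1$. Thus $e=w/\|w\|$ satisfies $\operatorname{dist}(e,U_1)\le\delta/\tau<1$. Put $U_2=U_1^e$. Since $v\perp e$, the subspace $U_2$ contains both $v$ and $x_1$. Moreover, $\rho(U_2,V)\le\delta+\delta/\tau\le K\delta$, so $X$ serves $U_2$.

Complete $e_1=x_1/\|x_1\|\in X$ to an orthonormal basis of $U_2$. Let $x_2,\dots,x_D\in X$ serve the other basis vectors. By Lemma 4, $X$ anchors $W=\operatorname{span}(e_1,x_2,\dots,x_D)$, and $\rho(W,U_2)\le6D\delta\le K\delta$. Finally, $x_1\in W$ and $v-x_1\in U_2$, so

$$\operatorname{dist}(v,W)=\operatorname{dist}(v-x_1,W)\le8\tau\cdot6D\delta\le\delta/8 .\qquad∎$$

## Appendix B. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** The joint density of the $V_i$ is at most $\Gamma^N$. It therefore suffices to bound the failure probability by $(e\Gamma)^{-N}$ when the $V_i$ are uniform. Write $V_i=O_iV_i^0$, where the $V_i^0$ are fixed and the $O_i$ are independent Haar orthogonal matrices.

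*Discretizing the displacements.* Fix a maximal $\delta$-separated set $\mathcal N_i\subset\mathrm{Gr}(d_i)$. Given a family $(W_i)$ as in the lemma, choose $Z_i\in\mathcal N_i$ with $\rho(O_iZ_i,W_i)\le\delta$. Then

$$\sum_i\rho(Z_i,V_i^0)^2\le4N\delta^2. \tag{6}$$

By (4), at most $C(1+t)^{r^2}$ points of $\mathcal N_i$ lie within $t\delta$ of $V_i^0$. Hence the number of tuples satisfying (6) is at most

$$e^{4N}\prod_i\sum_{Z\in\mathcal N_i}e^{-\rho(Z,V_i^0)^2/\delta^2}\le C_1^N,$$

where $C_1$ does not depend on $\delta$.

*One fixed tuple.* For fixed $(Z_i)$, the subspaces $O_iZ_i$ are independent and uniform. Join $i$ and $j$ when $g(O_iZ_i,O_jZ_j)\le3\delta$. If $(W_i)$ violates the lemma, then more than $\beta N$ small clients have a neighbor in the graph of its tuple.

Properly two-color a spanning forest of this graph. One color contains a set $J$ of at least $\beta N/2$ of those clients, and each member of $J$ has a neighbor outside $J$.

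Now fix $J$ and condition on the subspaces outside it. The events that $i\in J$ has a neighbor outside $J$ are independent. By Lemma 3(a), each has probability at most $CN(3\delta)^q\le C_2a$. Summing over tuples and sets $J$, the failure probability is at most

$$(2C_1)^N(C_2a)^{\beta N/2}$$

whenever $C_2a\le1$. For small enough $a$, this is at most $(e\Gamma)^{-N}$. ∎

**Proof of Theorem 1.** Take $\beta\le\kappa/4$ and work on the event of Lemma 1. Fix any sheaf and absorb $\sqrt\lambda$ into its maps. Define

$$B=SA,\qquad b^2=\|A-B\|_F^2/N,$$

and let $B_i$ be the block of $B$ belonging to client $i$. If $b>\delta/2$, then $R(L)\ge\delta^2/4$. Assume for now that $b\le\delta/2$.

*Step 1: most small clients remain separated.* Choose $W_i\in\mathrm{Gr}(d_i)$ containing the rows of $B_i$. We claim that $\rho(W_i,V_i)\le2\|B_i-A_i\|$. This is immediate if $\|B_i-A_i\|>1/2$. Otherwise, the singular values of $B_i$ are at least $1/2$. Each unit vector of $W_i$ is then $B_i^Tx$ with $\|x\|\le2$, and comparing it with $A_i^Tx\in V_i$ proves the claim.

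It follows that $\sum_i\rho(W_i,V_i)^2\le4Nb^2\le N\delta^2$. Let $\mathcal I$ be the set of small clients $i$ with $\|B_i-A_i\|\le1/2$ and $g(W_i,W_j)>\delta$ for all $j\ne i$. Let $N_d$ be the number of small clients. Lemma 1 and $\delta^2\le\beta$ give

$$|\mathcal I|\ge N_d-\beta N-4Nb^2\ge N_d-2\beta N\ge\kappa N/2 .$$

*Step 2: their penalties are weak.* The rows of $P_{ij}B_i$ lie in $W_i$, and those of $P_{ji}B_j$ lie in $W_j$. For $i\in\mathcal I$, therefore,

$$\|P_{ij}B_i-P_{ji}B_j\|_F\ge\delta\|P_{ij}B_i\|_F\ge\tfrac\delta2\|P_{ij}\|_F. \tag{7}$$

The diagonal block $L_{ii}$ has trace $\sum_j\|P_{ij}\|_F^2$. Each edge has two endpoints, and $LB=A-B$. Hence

$$\frac{\delta^2}8\sum_{i\in\mathcal I}\operatorname{Tr}L_{ii}\le\operatorname{Tr}(B^TLB)=\langle B,A-B\rangle\le\|A\|_F\|A-B\|_F\le N\Gamma\sqrt D\,b .$$

*Step 3: their variance is large.* For every unit vector $e$, the Cauchy–Schwarz inequality gives $e^TSe\ge(1+e^TLe)^{-1}$. Apply this to the $d|\mathcal I|$ coordinate vectors of the clients in $\mathcal I$, and use the convexity of $t\mapsto(1+t)^{-2}$. With $C_0=16\Gamma\sqrt D/\kappa$, equation (2) yields

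$$R(L)\ge b^2+\frac{d\sigma^2\,(N_d/N-2\beta)}{(1+C_0b/\delta^2)^2}. \tag{8}$$

*Part (a).* Take $\beta=\kappa/4$. The case $b>\delta/2$ was handled above. Otherwise, (8) gives $R(L)\ge c\sigma^2$ when $b\le\delta^2$. When $b>\delta^2$, it gives

$$R(L)\ge b^2+c\sigma^2\delta^4/b^2\ge c\sigma\delta^2 .$$

*Part (b).* Take $\beta=\varepsilon/4$, and note that $N_d=N$. We may assume $R(L)\le d\sigma^2$, so that $b\le\sqrt d\,\sigma$. For small enough $c_\varepsilon$, we have $b\le\delta/2$ and $C_0b/\delta^2\le\varepsilon/4$. Then (8) gives

$$R(L)\ge d\sigma^2(1-\varepsilon/2)(1+\varepsilon/4)^{-2}\ge(1-\varepsilon)d\sigma^2 .$$

*Part (c).* The proof of Lemma 1 uses only the symmetry of $g$, its Lipschitz property, and Lemma 3(a). When $d=D$, the same proof applies with $\rho$ in place of $g$ and $d(r-d)$ in place of $q$, by (4). Define $\delta$ and $\mathcal I$ accordingly. For an isometric sheaf and $i\in\mathcal I$,

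$$\|P_{ij}B_i-P_{ji}B_j\|_F\ge\|P_{ij}B_i(I-\Pi_{W_j})\|_F=\frac{\|P_{ij}\|_F}{\sqrt d}\,\|B_i(I-\Pi_{W_j})\|_F\ge\frac{\delta}{2\sqrt d}\|P_{ij}\|_F .$$

This replaces (7), and the rest of the proof of (a) changes only in its constants. ∎

## Appendix C. Proof of Lemma 2

We use some of the large clients to build a *skeleton*, a sequence of sets that serve subspaces at finer and finer scales. All other clients are then attached to a skeleton.

### C.1 The skeleton

Let $m=D(r-D)$ and $\delta_l=2^{-l}\tau/4$. The number of levels $M$ and a constant $\Lambda\ge1$ are chosen below.

*Level 0.* Fix a $\delta_0$-net of the unit sphere of $\mathbb R^r$, with $s\le C$ points, and choose a $D$-dimensional subspace through each point. Assign these subspaces as the $W_i$ of $s$ large clients, called *seeds*. Their union $X_0$ $(\tau,\delta_0)$-serves every subspace.

*Level $l\in\{1,\dots,M\}$.* Put $k=M-l$ and

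$$\eta_l=2^{-k/m}\delta_l/16,\qquad n_l=\big\lceil\Lambda(k+1)2^k\delta_l^{-p}\big\rceil .$$

1. Choose a maximal $(\delta_l/4)$-separated subset $\mathcal C_l$ of the members of $\mathrm{Gr}(D)$ anchored by $X_{l-1}$.
2. Examine a fresh, predetermined batch of $n_l$ large clients.
3. *Recruit* client $i$ of the batch if $\rho(V_i,W)\le\eta_l$ for some $W\in\mathcal C_l$, and set $W_i=W$. These balls are disjoint, so $W$ is unique.
4. Let $X_l$ be the union of $X_{l-1}$ and the recruited subspaces.

Each $X_l$ takes only finitely many values, so the choices in step 1 raise no measurability issue.

**Lemma 6.** *There are constants $Q\ge8$ and $\Lambda\ge1$, independent of $M$, such that for every $l\in\{0,\dots,M\}$ and every fixed subspace $U$ with $d\le\dim U\le D$,*

$$\Pr\big(X_l\text{ does not }(\tau,\delta_l)\text{-serve }U\big)\le\pi_l:=Q^{-(M-l+1)} .$$

*Proof.* The probability is zero for $l=0$. Assume the claim for $l-1$, and write $\delta=\delta_{l-1}=2\delta_l$ and $k=M-l$. The constants below do not depend on $Q$, $\Lambda$ or $M$.

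Call $V\in\mathrm{Gr}(D)$ *good* if $X_{l-1}$ $(2\tau,3\delta)$-serves every member of $\mathcal B(V,K\delta)$. This ball is covered by at most $C_3$ fixed balls of radius $\delta$. By (5) and the induction hypothesis, each fixed $V$ fails to be good with probability at most $C_3\pi_{l-1}$.

Fix a unit vector $u\in U$, and let $\mathcal T$ be the set in Lemma 3(b) with $\omega=\tau/4$. By Fubini's theorem and Markov's inequality, good subspaces make up at least half the measure of $\mathcal T$, except with probability at most $2C_3\pi_{l-1}$. Condition on a history through level $l-1$ for which they do.

Call $W\in\mathcal C_l$ *useful* if it contains a point $x$ with

$$\|x-u\|\le\tau/2,\qquad\operatorname{dist}(x,U)\le\delta_l .$$

We claim that every good $V\in\mathcal T$ is within $3K\delta$ of a useful subspace. Let $v\in U$ witness that $V\in\mathcal T$. Lemma 5 gives an anchored $W'$ with $\rho(W',V)\le2K\delta$ and $\operatorname{dist}(v,W')\le\delta_l/4$. By maximality, some $W\in\mathcal C_l$ is within $\delta_l/4$ of $W'$. The point $x=\Pi_Wv$ satisfies $\|x-v\|\le\delta_l/2$. Since $\|v-u\|\le\tau/4$, the subspace $W$ is useful, which proves the claim.

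The balls of radius $3K\delta$ around useful subspaces thus cover a set of measure at least $c\delta^p$. By (4), there are at least $c\delta_l^{p-m}$ useful subspaces. Their $\eta_l$-balls are disjoint. Each client of the new batch is therefore recruited to a useful subspace with probability at least

$$c\,\delta_l^{p-m}\eta_l^m\ge c_4\,2^{-k}\delta_l^p ,$$

independently of the others. The probability that none is so recruited is at most $e^{-c_4\Lambda(k+1)}$.

Let $u$ range over a $(\tau/2)$-net of the unit sphere of $U$, with at most $C_5$ points. If each net point obtains a useful recruit, then $X_l$ $(\tau,\delta_l)$-serves $U$. The failure probability is consequently at most

$$2C_3C_5\,\pi_{l-1}+C_5e^{-c_4\Lambda(k+1)} .$$

Take $Q=\max\{8,4C_3C_5\}$, and then take $\Lambda\ge1$ with $e^{-c_4\Lambda}\le1/(2C_5Q)$. Each term is at most $\pi_l/2$. ∎

### C.2 Counting clients and displacements

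Since $p\ge2$, one skeleton uses at most

$$s+\sum_{l=1}^Mn_l\le s+2\Lambda\delta_M^{-p}\sum_{k\ge0}(k+1)2^{k-pk}\le s+8\Lambda\delta_M^{-p}$$

clients. Let $M$ be the largest integer with $2(s+8\Lambda\delta_M^{-p})\le\kappa N$. If no $M\ge1$ satisfies this, then $N\le C$, and the lemma holds with one layer and $W_i=V_i$. Otherwise, $\delta_M\asymp N^{-1/p}$ and $M\le C\log(2N)$.

Build two skeletons from disjoint, predetermined sets of large clients. Every $V_i$ is then independent of at least one skeleton.

*Seeds.* Their total squared displacement is at most $2s\le CN^{1-2/p}$.

*Recruits.* By (4), $|\mathcal C_l|\le C\delta_l^{-m}$. A client in batch $l=M-k$ is therefore recruited with probability at most $C(\eta_l/\delta_l)^m\le C2^{-k}$. A recruit moves by at most $\eta_l$. The expected total squared displacement at this level is at most

$$Cn_l2^{-k}\eta_l^2\le C(k+1)2^{-2k/m}\delta_l^{2-p}\le C(k+1)2^{-2k/m}\delta_M^{2-p}.$$

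The sum over $k$ is at most $C\delta_M^{2-p}\le CN^{1-2/p}$. The factor $2^{-2k/m}$ keeps this sum bounded even when $p=2$.

*Remaining clients.* For every client $i$, fix in advance a skeleton that does not use it. Let $l_i$ be the largest $l$ for which that skeleton's $X_l$ $(\tau,\delta_l)$-serves $V_i$. Level 0 always qualifies. By independence and Lemma 6,

$$\Pr(l_i=M-k)\le\pi_{M-k+1}\le8^{-k},\qquad 1\le k\le M.$$

Hence $\mathbb E\,\delta_{l_i}^2\le\delta_M^2\sum_{k\ge0}4^k8^{-k}=2\delta_M^2$.

If $i$ is neither a seed nor a recruit, let $W_i$ be a nearest point to $V_i$ in the compact set of members of $\mathrm{Gr}(d_i)$ anchored by $X_{l_i}$, chosen measurably. By Lemma 4, $\rho(W_i,V_i)\le2D\delta_{l_i}$. These clients contribute at most $CN\delta_M^2\le CN^{1-2/p}$ in expectation.

The layers are the seeds, then the recruits of levels $1,\dots,M$, and finally the remaining clients. All three properties in Lemma 2 now hold. ∎

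## Appendix D. Proof of Theorem 2

Take the subspaces and layers given by Lemma 2.

*Perturbed views.* If $\rho(W_i,V_i)\le1/2$, put $B_i=A_i\Pi_{W_i}$. Otherwise, let $B_i$ have orthonormal rows spanning $W_i$. In both cases, $B_i$ has row space $W_i$ and singular values in $[1/2,\Gamma]$, and

$$\|B_i-A_i\|_F\le4\Gamma\sqrt D\,\rho(W_i,V_i). \tag{9}$$

*The sheaf.* For each client $i$ outside the first layer, take an anchoring basis $x_1,\dots,x_{d_i}$ of $W_i$. Each $x_k$ lies in $W_{j_k}$ for some client $j_k$ in an earlier layer. Write

$$x_k=B_i^Ta_k=B_{j_k}^Ta_k' .$$

Append the row $a_k^T$ to $P_{ij_k}$ and the row $(a_k')^T$ to $P_{j_ki}$, creating the edge if necessary. The total edge dimension is at most $\sum_id_i$. Every edge satisfies $P_{ij}B_i=P_{ji}B_j$, so the columns of the stacked matrix $B$ are global sections.

*The kernel.* We have $\|a_k'\|\le4$, and the square matrix $[a_1,\dots,a_{d_i}]$ has smallest singular value at least $1/(2\Gamma)$. The $d_i$ equations $a_k^T\theta_i=(a_k')^T\theta_{j_k}$ thus determine $\theta_i$ uniquely from the earlier layers. Every choice of models in the first layer extends to exactly one global section. Hence $\dim\ker L_{\mathcal F}\le C$.

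*The positive eigenvalues.* Given $\theta$, put $h=(\theta^TL_{\mathcal F}\theta)^{1/2}$. Let $\theta'$ be the global section that agrees with $\theta$ on the first layer, and let $\Delta=\theta-\theta'$. Outside the first layer,

$$\|\Delta_i\|\le2\Gamma\sqrt D\,\Big(h+4\max_k\|\Delta_{j_k}\|\Big).$$

There are at most $C\log(2N)$ layers, so $\|\Delta\|\le(2N)^{C_6}h$. If $\theta\perp\ker L_{\mathcal F}$, then $\|\theta\|\le\|\Delta\|$. Every positive eigenvalue of $L_{\mathcal F}$ is therefore at least $(2N)^{-2C_6}$.

*The risk.* Let $\Pi$ be the orthogonal projector onto $\ker L_{\mathcal F}$. For $\lambda\ge(2N)^{2C_6+1}$, we have $\|S-\Pi\|\le1/N$. Consequently,

$$\|S\|_F^2\le\dim\ker L_{\mathcal F}+D/N\le C.$$

Since the columns of $B$ lie in the kernel,

$$\|A-SA\|_F\le\|A-\Pi A\|_F+\|A\|_F/N\le\|A-B\|_F+C .$$

Substituting these bounds and (9) into (2), and applying Lemma 2, gives

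$$\mathbb E\,R(\lambda L_{\mathcal F})\le\frac CN\Big(\mathbb E\sum_i\rho(W_i,V_i)^2+1+\sigma^2\Big)\le C\Big(N^{-2/p}+\frac{\sigma^2}N\Big).\qquad∎$$
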